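\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}

\title{On nonlocal stabilization by starting control of the normal equation with a tangential term of any weight $\theta\ne1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear term of the periodic 3D Helmholtz system splits into a normal part and a tangential part. Fursikov and Osipova stabilized arbitrary data by a large starting control when the tangential part is deleted. We keep this part with any weight $\theta\ne1$; the excluded value $\theta=1$ gives the Helmholtz system itself. We prove that every $L_2$-ball of initial data is stabilized by one explicit smooth starting control. The control is supported in any given open set, is arbitrarily small in the scale-invariant norms of $L_{3/2}$ and $H^{-1/2}$, and brings the whole ball arbitrarily close to zero in an arbitrarily short time. This statement is false for $\theta=1$, and it is false for every $\theta$ if smallness is required in $H^s$, $s>-1/2$. For $\theta\neq1$, a control that depends on the datum and need not be small gives any prescribed exponential rate of decay. We also prove that for each $0<\theta<1$ the uncontrolled equation has smooth solutions that blow up.
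\end{abstract}

\section{Introduction}

This paper concerns nonlocal stabilization of equations of hydrodynamic type, that is, stabilization from initial data of any size. For the Navier--Stokes system the local theory is well developed (see \cite{F6}, \cite{R} and their references). Large data can be handled by localized forces that act during an interval of time. Global exact controllability by such forces was proved in \cite{CF}, \cite{FI}, and recent results with finitely many actuators can be found in \cite{A1}, \cite{A2}. A starting control is much more restrictive: it changes the initial datum once, in a given subdomain, and the solution then evolves freely.

Let us describe the setting. The vorticity $y$ of a viscous fluid on the torus $\T^3=(\R/2\pi\mathbb Z)^3$ satisfies the Helmholtz system $\partial_ty-\Delta y+B(y)=0$. Fursikov \cite{F2}, \cite{F4} proposed the splitting $B=B_n+B_\tau$, where $B_n(y)$ is collinear to $y$ and $B_\tau(y)$ is orthogonal to $y$ in $L_2$. We consider the family
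\begin{equation}\label{eq}
\partial_ty-\Delta y+B_n(y)+\theta B_\tau(y)=0,\qquad \theta\in\R .
\end{equation}
For $\theta=0$ this is the normal parabolic equation (NPE), and for $\theta=1$ it is the Helmholtz system. All these equations have the same scaling and the same balance law for $\|y\|_{L_2}$. The stabilization problem is as follows. Given a nonempty open set $\D\subset\T^3$ and a datum $y_0$, find a divergence-free $u_0$ supported in $\D$ such that the solution with $y(0)=y_0+u_0$ is global and
\begin{equation}\label{goal}
\|y(t)\|_{L_2}\le\alpha\|y_0+u_0\|_{L_2}\,\e^{-t},\qquad t\ge0 .
\end{equation}

For $\theta=0$ the problem was solved by Fursikov and Shatina \cite{FSh}, following the one-dimensional work \cite{F5}. Their control is the sum of a finite-dimensional feedback term and a large multiple of a fixed field $u$. Fursikov and Osipova \cite[Theorem 3.1]{FO} removed the feedback term. They proved that for $y_0$ of class $H^{1/2}$ the bounded control $-\lambda u$, $\lambda\gg1$, gives \eqref{goal} with some $\alpha>1$. Both proofs rest on the estimate
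\begin{equation}\label{old}
\Psi(\e^{t\Delta}u)\ge c\,\e^{-18t}\quad(t\ge0),\qquad \Psi(y):=-(B(y),y)_{L_2},
\end{equation}
with $c>0$, whose proof occupies most of \cite{FSh}. The stated aim of these papers is to return eventually to the full nonlinear term. As far as we know, the tangential term has been restored in this program only for a model of Burgers type, with impulse control \cite{FO2}.

We solve the problem for every $\theta\ne1$, and obtain more than \eqref{goal}. Theorem \ref{main} gives explicit smooth fields $u^\lambda$, supported in $\D$ and independent of $\theta$ and $y_0$, with the following property. For $\lambda\ge\lambda_0(\theta,\D)$, the control $u_0=\operatorname{sign}(1-\theta)u^\lambda$ and every datum with $\|y_0\|_{L_2}\le\lambda$ satisfy \eqref{goal} with $\alpha=1+\lambda^{-1}$, and
\[
\|u_0\|_{L_{3/2}}+\|u_0\|_{H^{-1/2}}\le\lambda^{-1},\qquad
\|y(t)\|_{L_2}\le\lambda^{-1}\e^{-t}\quad\text{for } t\ge\lambda^{-1}.
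\]
The case $\theta=0$ contains the theorem of \cite{FO}. As in that paper, the control is large in $L_2$. Three further results accompany the theorem.
\begin{itemize}
\item For $\theta\ne1$, a finite-dimensional correction, which depends on $y_0$ and need not be small, gives any exponential rate of decay (Theorem \ref{rapid}).
\item For each $0<\theta<1$ some smooth solutions of \eqref{eq} blow up (Theorem \ref{blow}). So a control is needed however close such a $\theta$ is to $1$.
\item In Theorem \ref{main} one can neither admit $\theta=1$ nor raise the exponents $3/2$ and $-1/2$ (Proposition \ref{sharp}).
\end{itemize}
We do not decide whether a large starting control can stabilize the Helmholtz system itself. Our method uses a nonlocal scalar factor in the solution, which is identically $1$ when $\theta=1$.

The idea of making this factor small through the sign of $\Psi$ along the heat flow comes from \cite{F5}, \cite{FSh}, \cite{FO}. We do not use \eqref{old}, however. Our control is a small multiple of a truncated self-similar field. Its effect on the scalar factor adds up over many scales, while the effect of the tangential term stays small. A similar accumulation over scales in a small critical norm was used by Bourgain and Li \cite{BL} to prove ill-posedness of the Euler equations. The weighted estimates are of the type introduced by Fujita and Kato \cite{FK}. Blow-up is known for other modifications of the Navier--Stokes system \cite{MS}, \cite{Tao}, \cite{Mi}; the model of Miller \cite{Mi} also keeps the enstrophy identity.

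Section 2 contains the basic properties of \eqref{eq} and the blow-up theorem. Section 3 contains the stabilization results, whose proofs do not depend on the blow-up theorem.

\section{Semilinear parabolic equation with normal and tangential terms}

In this section we define the equation, prove its local solvability, represent its solutions as quotients, and show that they can blow up.

\subsection{Helmholtz equations and derivation of the family}

For $s\in\R$ let $V^s$ be the space of real divergence-free fields on $\T^3$ with zero mean and finite norm
\[
\|y\|_s^2=(2\pi)^3\sum_{k\ne0}|k|^{2s}|\hat y(k)|^2 .
\]
Thus $\|\cdot\|_0$ is the $L_2$ norm. The phase space is $V^0$. The operator $\curl:V^{s+1}\to V^s$ is an isometric isomorphism. The heat semigroup $S(t)=\e^{t\Delta}$ satisfies
\begin{equation}\label{heat}
\|S(t)y\|_{s+r}\le t^{-r/2}\|y\|_s\quad(0\le r\le2),\qquad \|S(t)y-y\|_{-1}\le t^{1/2}\|y\|_0 .
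\end{equation}
We use interpolation in $V^s$ and the embeddings $H^{1/2}\subset L_3$, $H^{3/4}\subset L_4$, $H^1\subset L_6$, $L_{3/2}\subset H^{-1/2}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta$ and $\D$.

With $v=\curl^{-1}y$, the nonlinear term of the Helmholtz system is
\[
B(y)=(v,\nabla)y-(y,\nabla)v=\curl(y\times v)=\curl\big((v,\nabla)v\big).
\]
Put
\[
\Psi(y_1,y_2,y_3)=\int_{\T^3}(y_1,\nabla)\curl^{-1}y_2\cdot y_3\,dx,\qquad
\Psi(y)=\Psi(y,y,y),\qquad \Phi(y)=\frac{\Psi(y)}{\|y\|_0^2},
\]
and $\Phi(0)=0$. Since $(B(y),y)_{L_2}=-\Psi(y)$, the normal and tangential parts are $B_n(y)=-\Phi(y)y$ and $B_\tau=B-B_n$. The Cauchy problem for \eqref{eq} therefore reads
\begin{equation}\label{E}
\partial_ty-\Delta y+\theta B(y)=(1-\theta)\Phi(y)y,\qquad y(0)=z_0\in V^0 .
\end{equation}

\subsection{Properties of the nonlinear terms}

\begin{lemma}\label{nonlin}
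There are absolute constants $c_1,C$ such that, for fields in $V^{3/2}$,
\begin{gather}
|\Psi(y_1,y_2,y_3)|\le c_1\|y_1\|_{1/2}\|y_2\|_{1/2}\|y_3\|_{1/2},\label{tri}\\
|\Phi(y)|\le c_1\|y\|_{3/2},\qquad |\Psi(y)|\le c_1\|y\|_0\|y\|_1^2,\label{Phi}\\
\|B(y)\|_{-1}\le C\|y\|_0\|y\|_{1/2}.\label{B}
\end{gather}
Moreover, both $N=B$ and $N=B_n$ satisfy
\begin{equation}\label{lip}
\|N(y)-N(z)\|_0\le C(\|y\|_{3/2}+\|z\|_{3/2})\|y-z\|_0+C(\|y\|_0+\|z\|_0)\|y-z\|_{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{FO}, \eqref{tri} follows from H\"older's inequality in $L_3$. It gives \eqref{Phi}, because $\|y\|_{1/2}^3$ is bounded both by $\|y\|_0^2\|y\|_{3/2}$ and by $\|y\|_0\|y\|_1^2$. Next, $\|B(y)\|_{-1}\le\|y\times v\|_{L_2}\le\|y\|_{L_3}\|v\|_{L_6}$, which gives \eqref{B}.

The $L_2$ norm of the bilinear expression $(\curl^{-1}y,\nabla)z-(z,\nabla)\curl^{-1}y$ is at most
\[
C\|y\|_0\|z\|_{3/2}+C\|y\|_{3/4}\|z\|_{3/4}\le C\|y\|_0\|z\|_{3/2}+C\|y\|_{3/2}\|z\|_0 .
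\]
This proves \eqref{lip} for $B$. For $B_n$, H\"older's inequality with exponents $4,4,2$ gives
$|\Psi'(y)z|\le C\|y\|_{3/4}^2\|z\|_0\le C\|y\|_0\|y\|_{3/2}\|z\|_0$. For $y\ne0$ it follows that
\[
|\Phi'(y)z|\le C\|y\|_{3/2}\|z\|_0/\|y\|_0,\qquad \|B_n'(y)z\|_0\le C\|y\|_{3/2}\|z\|_0 .
\]
Since $B_n$ is continuous at zero, integration along a segment gives \eqref{lip}.
\end{proof}

\subsection{Unique solvability}

Let $X_T$ be the space of $y\in C([0,T];V^0)\cap C((0,T];V^{3/2})$ with finite norm
\[
\|y\|_{X_T}=\sup_{0<t\le T}\max\{\|y(t)\|_0,\ t^{3/4}\|y(t)\|_{3/2}\}.
\]
A solution on $[0,T]$ is an element of $X_T$ that satisfies the equation in Duhamel form.

\begin{lemma}\label{local}
For each $z_0\in V^0$ problem \eqref{E} has a unique maximal solution. On compact subintervals of its interval of existence it depends continuously on $z_0$. If its lifetime is finite, then $\|y(t)\|_0\to\infty$ at that time. There is $\kappa=\kappa(\theta)>0$ such that, if $T^{1/4}\|z_0\|_0\le\kappa$, the solution exists on $[0,T]$ and
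\begin{equation}\label{loc}
\|y\|_{X_T}\le(1+\kappa^{-1}T^{1/4}\|z_0\|_0)\|z_0\|_0,\qquad \int_0^T|\Phi(y)|\,dt\le CT^{1/4}\|z_0\|_0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{heat}, $\|S(\cdot)z_0\|_{X_T}\le\|z_0\|_0$, and the $X_T$ norm of $\int_0^tS(t-s)g(s)\,ds$ is at most $CT^{1/4}\sup_s s^{3/4}\|g(s)\|_0$. By \eqref{lip}, the nonlinear part of the Duhamel map has Lipschitz constant at most $CT^{1/4}R$ on the ball of radius $R$ in $X_T$. The contraction principle with $R=2\|z_0\|_0$ gives existence, continuous dependence and the first bound in \eqref{loc}. The second bound follows from \eqref{Phi}. The same Lipschitz estimate on successive short intervals gives uniqueness. The continuation criterion holds because the existence time depends only on $\|z_0\|_0$.
\end{proof}

For $t>0$ the nonlinear term is continuous with values in $V^0$. Hence the solution belongs to $H^1(V^0)\cap L_2(V^2)$ locally in $t>0$, and
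\begin{equation}\label{enst}
\frac12\frac d{dt}\|y\|_0^2=-\|y\|_1^2+\Psi(y)\le-(1-c_1\|y\|_0)\|y\|_1^2 .
\end{equation}

\begin{lemma}\label{small}
If $\|z_0\|_0\le r_0:=1/(2c_1)$, then the solution is global and $\|y(t)\|_0\le2\|z_0\|_0\e^{-t}$.
\end{lemma}

\begin{proof}
By \eqref{enst}, the function $m=\|y\|_0$ does not increase and satisfies $m'\le-(1-c_1m)m$. Thus $\e^tm/(1-c_1m)$ does not increase.
\end{proof}

\subsection{Formula for the solution}

\begin{lemma}\label{formula}
Let $y$ solve \eqref{E} on $[0,T]$, and put
\begin{equation}\label{rho}
\rho(t)=\exp\Big(-(1-\theta)\int_0^t\Phi(y(s))\,ds\Big),\qquad w=\rho y .
\end{equation}
Then
\begin{equation}\label{quot}
y(t)=\frac{w(t)}{\rho(t)},\qquad \rho(t)=1-(1-\theta)\int_0^t\Phi(w(s))\,ds,
\end{equation}
and, for this function $\rho$, the field $w$ is the unique solution in $X_T$ of
\begin{equation}\label{w}
\partial_tw-\Delta w+\theta\rho^{-1}B(w)=0,\qquad w(0)=z_0 .
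\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Phi}, $\rho$ is positive and continuous on $[0,T]$. Since $\Phi$ and $B$ are homogeneous of degrees $1$ and $2$, we have $\rho'=-(1-\theta)\Phi(w)$ and $\partial_tw-\Delta w=-\theta\rho B(y)=-\theta\rho^{-1}B(w)$. Uniqueness is proved as in Lemma \ref{local}.
\end{proof}

For $\theta=0$ we have $w=S(t)z_0$, and \eqref{quot} is Fursikov's explicit formula \cite{F2}, \cite{F4}. In that case our solutions are the ones considered in \cite{FO}.

\subsection{Blow-up in the dynamical flow}

For the NPE, solutions that blow up were found in \cite{F4}. We show that they exist for all $0<\theta<1$ as well.

\begin{theorem}\label{blow}
Let $0<\theta<1$ and $0<T\le1$. For all sufficiently large $A$, the solution of \eqref{E} with
\[
z_0=A\curl(\sin x_1\cos x_2,\,-\cos x_1\sin x_2,\,\sin x_1)
\]
blows up not later than at time $T$.
\end{theorem}

We use the classical reduction of flows independent of $x_3$ to a passive scalar (see \cite[Section 2.3]{MB}). On $\T^2$ put $\psi=\sin x_1\sin x_2$ and $U=(\partial_2\psi,-\partial_1\psi)$. For a continuous function $a>0$ on $[0,T]$ let $\varphi$ be the classical solution of
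\begin{equation}\label{scalar}
\partial_t\varphi-\Delta\varphi+a(t)(U,\nabla)\varphi=0,\qquad \varphi(0,x)=\sin x_1 .
\end{equation}
It has zero mean. Write $g(t)=\|\Delta\varphi(t)\|_{L_2(\T^2)}$.

\begin{lemma}\label{mix}
There are absolute constants $M_0,c_*>0$ with the following property. If $M\ge M_0$, $0\le t_1<t_2\le T\le 1$, $g(t_1)\le M$, $g(t_2)\le M$ and $s:=\int_{t_1}^{t_2}a\,dt\ge M$, then
\[
\int_{t_1}^{t_2}g\,dt\ge c_*M^{-11}.
\]
\end{lemma}

\begin{proof}
All constants in this proof are absolute, and $M$ is large.

\emph{Values of $\varphi$ near the sides of a cell.} By uniqueness, $\varphi$ is odd in $x_1$ and even in $x_2$. So it vanishes for $x_1=0,\pi$, and the maximum principle gives $\varphi\ge0$ for $0\le x_1\le\pi$. The function $\e^{-2t}\psi$ solves the same equation and vanishes on the boundary of the square $[0,\pi]^2$. Hence $\varphi\ge\e^{-2t}\psi$ in this square. Since $\partial_2\varphi=0$ for $x_2=0$, Taylor's formula in $x_2$ gives, for $0<b<1$,
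\[
\|\varphi(t_2,\cdot,0)\|_{L_2(\pi/4,3\pi/4)}\ge\|\varphi(t_2,\cdot,b)\|_{L_2(\pi/4,3\pi/4)}-Mb^{3/2}\ge cb-Mb^{3/2}.
\]
Take $b=(c/(2M))^2$. We find $\xi\in[\pi/4,3\pi/4]$ with $\varphi(t_2,\xi,0)\ge3m$, where $m=c'M^{-2}$. By the embedding $H^2(\T^2)\subset C^{1/2}$, there is $r=c''M^{-6}$ such that
\begin{equation}\label{values}
\varphi(t_2,x)\ge2m\ \text{ if }|x-(\xi,0)|\le r,\qquad \varphi(t_1,x)\le m\ \text{ if }|x_1|\le r .
\end{equation}

\emph{The flow of $U$.} Denote this area-preserving flow by $\mathcal X_s$. Its orbits in the open square are the level curves of $\psi$, traversed counterclockwise, and $\dot x_1^2=\sin^2x_1-\psi^2$ on them. The substitution $\cos x_1=\sqrt{1-\psi^2}\cos\alpha$ gives the period
\[
L(\psi)=4\int_0^{\pi/2}(\sin^2\alpha+\psi^2\cos^2\alpha)^{-1/2}d\alpha .
\]
For $0<\psi\le1/2$ the expression in brackets is comparable to $\alpha^2+\psi^2$. It follows that $L(\psi)\asymp\ln(1/\psi)$ and $-L'(\psi)\asymp1/\psi$.

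Let $\zeta\in\R/\mathbb Z$ be the angle variable with $\dot\zeta=1/L(\psi)$ and $\zeta=0$ on the segment $\{x_1=\pi/2,\ 0<x_2<\pi/2\}$. The symmetries of the square preserve $\psi$. Therefore the arc $-3/8\le\zeta\le-1/8$ of each orbit is its part in the triangle $\{x_1\le\min(x_2,\pi-x_2)\}$. In that triangle $\sin^2x_1\le\psi$.

Put $\eta=r^2/10$ and
\[
E=\{\psi\in(\eta,2\eta):\ s/L(\psi)\in[3/16,5/16]+\mathbb Z\}.
\]
On $(\eta,2\eta)$ the derivative of $s/L$ is comparable to $s/(\eta\ln^2\eta)$. As $s\ge M\gg\ln^2\eta$, the range of $s/L$ has length at least $2$, and so $|E|\ge c\eta$. The set
\[
\mathcal E=\{x:\ |x_1-\xi|<r/2,\ 0<x_2<\pi/2,\ \psi(x)\in E\}
\]
has area at least $r|E|\ge cr^3$, because $|\partial_2\psi|\le1$. Its points satisfy $x_2\le C\eta$, so it lies in the disc from \eqref{values}.

Between a point $x\in\mathcal E$ and the segment $\zeta=0$, the orbit satisfies $\dot x_1\ge1/4$. Hence $|\zeta(x)|\le4/L\le1/16$, and $\zeta(\mathcal X_{-s}x)\in[-3/8,-1/8]$. The first coordinate of $\mathcal X_{-s}x$ is thus at most $\frac\pi2\sqrt{2\eta}<r$. By \eqref{values},
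\[
\varphi(t_2,x)-\varphi(t_1,\mathcal X_{-s}x)\ge m,\qquad x\in\mathcal E .
\]

\emph{Conclusion.} Integrating \eqref{scalar} along the trajectories of $a(t)U$, we get
\[
\int_{t_1}^{t_2}g\,dt\ge\|\varphi(t_2)-\varphi(t_1)\circ\mathcal X_{-s}\|_{L_2}\ge m|\mathcal E|^{1/2}\ge c_*M^{-11}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{blow}]
Suppose that the solution exists on $[0,T]$. Take $\rho,w$ from Lemma \ref{formula}, and put $a(t)=\theta A\e^{-2t}/\rho(t)$ in \eqref{scalar}. We have $\Delta U=-2U$, and $(U,\nabla)U$ is a gradient. Uniqueness for \eqref{w} therefore gives $w=A\curl(\e^{-2t}U,\varphi)$. Since $|\varphi|\le1$,
\[
\|w(t)\|_0\ge c\|w(0)\|_0,\qquad \frac{\|w\|_1^2}{\|w\|_0^2}\ge\frac{\|w\|_1}{\|w\|_{-1}}\ge cg .
\]
On the other hand, \eqref{w} and \eqref{quot} imply
\[
\frac d{dt}\ln\|w\|_0+\frac{\|w\|_1^2}{\|w\|_0^2}=\frac\theta\rho\,\Phi(w)=-\frac\theta{1-\theta}\,\frac d{dt}\ln\rho .
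\]
Put $Q(t)=\int_0^tg\,ds$. Since $0<\theta<1$, integration yields
\begin{equation}\label{aQ}
a(t)\ge cA\,\e^{cQ(t)},\qquad c=c(\theta)>0 .
\end{equation}

Let $M\ge\max(M_0,1/c_*)$ be an integer. If $a\ge M^{14}$ on an interval $I$ of length $3M^{-13}$, then $\int_Ig\,dt\ge M^{-12}$. Otherwise the first and the last third of $I$ would contain times $t_1,t_2$ with $g(t_j)\le M$, and Lemma \ref{mix} would give a contradiction. Adding $M^{12}$ such intervals, we see that $Q$ grows by at least $1$ on any interval of length $3/M$ on which $a\ge M^{14}$.

Let $M_n=M_1n^2$, where the integer $M_1\ge\max(M_0,1/c_*)$ is so large that $\sum_n3/M_n<T$. Take $A$ so large that $cA\e^{c(n-1)}\ge M_n^{14}$ for all $n\ge1$. By \eqref{aQ} and induction, $Q(\sum_{j\le n}3/M_j)\ge n$ for every $n$. This contradicts $Q(T)<\infty$.
\end{proof}

\section{Stabilization of solutions by starting control}

\subsection{Formulation of the main results}

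Fix a nonempty open set $\D\subset\T^3$. We consider \eqref{E} with
\begin{equation}\label{init}
z_0=y_0+u_0,
\end{equation}
where $y_0\in V^0$ is given. The control $u_0$ is taken from the space $\mathcal V(\D)$ of smooth fields in $V^0$ with compact support in $\D$.

\begin{theorem}\label{main}
There is a family $u^\lambda\in\mathcal V(\D)$, $\lambda\ge1$, depending only on $\D$, with the following property. For each $\theta\ne1$ there is $\lambda_0=\lambda_0(\theta,\D)$ such that for $\lambda\ge\lambda_0$ the control $u_0=\operatorname{sign}(1-\theta)\,u^\lambda$ satisfies
\begin{equation}\label{m1}
\|u_0\|_{L_{3/2}}+\|u_0\|_{-1/2}\le\lambda^{-1},
\end{equation}
and for every $y_0\in V^0$ with $\|y_0\|_0\le\lambda$ the solution of \eqref{E}, \eqref{init} is global and satisfies
\begin{align}
\|y(t)\|_0&\le(1+\lambda^{-1})\|y_0+u_0\|_0\,\e^{-t},&&t\ge0,\label{m2}\\
\|y(t)\|_0&\le\lambda^{-1}\e^{-t},&&t\ge\lambda^{-1}.\label{m3}
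\end{align}
\end{theorem}

\begin{theorem}\label{rapid}
Let $\theta\ne1$, $\mu\ge1$, $\varepsilon>0$ and $y_0\in V^0$. There is $u_0\in\mathcal V(\D)$ such that the solution of \eqref{E}, \eqref{init} is global and
\[
\|y(t)\|_0\le(1+\varepsilon)\|y_0+u_0\|_0\,\e^{-\mu t}\quad(t\ge0),\qquad \|y(t)\|_0\le\varepsilon\e^{-\mu t}\quad(t\ge\varepsilon).
\]
\end{theorem}

\subsection{The control and the main preliminary result}

After a translation, $\D$ contains a ball $\{|x|\le d\}$ with $0<d<1$. Fix a smooth radial function $\chi$ that is supported in this ball and equals $1$ for $|x|\le d/2$. On $\R^3$ define
\[
P(x)=x_3(-x_2,x_1,0),\qquad f(r)=\int_0^1s\sqrt{1-s}\;\e^{-sr^2/4}\,ds,\qquad Y(x)=f(|x|)P(x),
\]
and for $0<h\le1$ put
\begin{equation}\label{uh}
u_h(x)=\chi(x)\,h^{-1}Y(x/\sqrt h).
\end{equation}
Since $\operatorname{div}P=0$ and $x\cdot P=0$, the product of $P$ with any smooth radial function is divergence-free. The field $u_h$ is also odd in $x_3$, so its periodic extension belongs to $\mathcal V(\D)$. The control in Theorem \ref{main} is
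\begin{equation}\label{control}
u^\lambda=\delta u_h,\qquad \delta=\lambda^{-14},\qquad h=\exp(-\lambda^{18}).
\end{equation}
The next theorem takes the place of \eqref{old}.

\begin{theorem}\label{key}
There are $\beta,t_0,c,C>0$, depending only on $\chi$, such that for $0<h\le t_0$ and $0\le t\le t_0$
\begin{gather}
\|u_h\|_{L_{3/2}}\le C(\ln(1/h))^{2/3},\qquad \|u_h\|_0\ge ch^{-1/4},\label{k1}\\
\|S(t)u_h\|_0\le C(t+h)^{-1/4},\qquad \|S(t)u_h\|_{1/2}\le C(t+h)^{-1/2},\label{k2}\\
\Psi(S(t)u_h)\le-2\beta(t+h)^{-3/2}.\label{k3}
\end{gather}
\end{theorem}

\begin{proof}
\emph{The sign in the whole space.} The function $f$ is positive and is an entire function of $r^2$. It satisfies $f\le C(1+r)^{-4}$ and $|f'|\le C(1+r)^{-5}$. Moreover,
\begin{equation}\label{mono}
r^4f(r)=\int_0^{r^2}\xi\sqrt{1-\xi/r^2}\;\e^{-\xi/4}\,d\xi\quad\text{is increasing in }r .
\end{equation}
Put
\[
F(r)=\frac15\Big(r^{-5}\int_0^rs^6f(s)\,ds+\int_r^\infty sf(s)\,ds\Big),\qquad H(x)=F(|x|)P(x).
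\]
Then $F'=-r^{-6}\int_0^rs^6f\,ds$ and $F''+6F'/r=-f$. The components of $P$ are homogeneous harmonic polynomials of degree $2$, so $-\Delta H=Y$. The field $H$ is smooth and divergence-free, and $|\nabla^kH|\le C(1+|x|)^{-k}$ for $k=0,1,2$.

Let $V=\curl H$, $r=|x|$ and $\ell=(x_1^2+x_2^2)^{1/2}$. The fields $Y$ and $H$ are azimuthal, with components $f\ell x_3$ and $F\ell x_3$. The field $V$ is axisymmetric, and its cylindrical radial component is $V_\ell=-\partial_3(F\ell x_3)$. Hence
\[
(Y,\nabla)V\cdot Y=|Y|^2\,V_\ell/\ell=-f^2\ell^2x_3^2\,(F+x_3^2F'/r).
\]
The integrals of $\ell^2x_3^2$ and $\ell^2x_3^4$ over the unit sphere are $8\pi/15$ and $8\pi/35$. Therefore
\[
\int_{\R^3}(Y,\nabla)V\cdot Y\,dx=-\frac{8\pi}{105}\int_0^\infty r^6f^2\,(7F+3rF')\,dr=:-3\beta .
\]
By \eqref{mono},
\[
7F+3rF'=\frac75\int_r^\infty sf\,ds-\frac85\,r^{-5}\int_0^rs^6f\,ds\ge\Big(\frac7{10}-\frac8{15}\Big)r^2f(r)>0,
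\]
so $\beta>0$.

\emph{Passage to the torus.} We have $|u_h|\le C(h+|x|^2)^{-1}$ and $|\nabla u_h|\le C(h+|x|^2)^{-3/2}$. Integration and interpolation give the first bound in \eqref{k1} and
\begin{equation}\label{unorm}
\|u_h\|_0\le Ch^{-1/4},\qquad\|u_h\|_{1/2}\le Ch^{-1/2},\qquad\|u_h\|_{L_4}^2\le Ch^{-5/4}.
\end{equation}
Integration over $|x|\le d\sqrt h/2$ gives the second bound in \eqref{k1}.

Let $H_h(x)=H(x/\sqrt h)$ and $v_h=\curl(\chi H_h)$. Then $\curl v_h=-\Delta(\chi H_h)=u_h+q_h$, where
\[
q_h=-2(\nabla\chi,\nabla)H_h-(\Delta\chi)H_h
\]
is bounded in $V^0$ uniformly in $h$. Thus $\|\nabla(\curl^{-1}u_h-v_h)\|_{L_2}\le C$, and by \eqref{unorm}
\[
\Psi(u_h)=\int_{|x|\le d}(u_h,\nabla)v_h\cdot u_h\,dx+O(h^{-5/4}).
\]
For $d/2\le|x|\le d$ the integrand is bounded uniformly in $h$. For $|x|\le d/2$ it equals $h^{-3}((Y,\nabla)V\cdot Y)(x/\sqrt h)$, a function bounded by $C|x|^{-6}$ on all of $\R^3$. Consequently
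\begin{equation}\label{Psiu}
\Psi(u_h)=-3\beta h^{-3/2}+O(h^{-5/4}).
\end{equation}

\emph{The heat flow.} The substitution $s=t/(t+b)$ in the definition of $f$ shows that
\[
Z(t,x):=t^{-1}Y(x/\sqrt t)=\int_0^\infty\sqrt b\,(t+b)^{-7/2}\,\e^{-|x|^2/(4(t+b))}P(x)\,db .
\]
For each $b$, the components of the integrand are constant multiples of mixed second derivatives of the heat kernel at time $t+b$. So $\partial_tZ=\Delta Z$. Hence
\[
(\partial_t-\Delta)u_{t+h}=-2(\nabla\chi,\nabla)Z(t+h)-(\Delta\chi)Z(t+h)
\]
is uniformly bounded in $V^0$ for $t+h\le1$. Duhamel's formula and \eqref{heat} give $\|S(t)u_h-u_{t+h}\|_{1/2}\le C$. With \eqref{unorm} this proves \eqref{k2}. By \eqref{tri} it also gives $\Psi(S(t)u_h)=\Psi(u_{t+h})+O((t+h)^{-1})$. Now \eqref{k3} follows from \eqref{Psiu} if $t_0$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{main}: the first step}

We first compare the numerator $w$ in \eqref{quot} with the heat flow. Put
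\[
[w]_T=\sup_{0<t\le T}\big(t^{1/4}\|w(t)\|_0+t^{1/2}\|w(t)\|_{1/2}\big).
\]

\begin{lemma}\label{compare}
For each $\theta\in\R$ there is $k_0>0$ with the following property. Let $y$ solve \eqref{E} on $[0,T]$, let $\rho\ge1/2$ on $[0,T]$, and let $[S(\cdot)z_0]_T\le k$, where $0<k\le k_0$. Then
\[
[w]_T\le2k,\qquad[w-S(\cdot)z_0]_T\le Ck^2,\qquad\|w(T)-S(T)z_0\|_{-1}\le Ck^2T^{1/4}.
\]
\end{lemma}

\begin{proof}
By \eqref{B}, $\|\theta\rho(s)^{-1}B(w(s))\|_{-1}\le C[w]_t^2s^{-3/4}$ for $0<s\le t\le T$. We insert this in Duhamel's formula for \eqref{w}, and use \eqref{heat} and
\[
\int_0^t(t-s)^{-1/2}s^{-3/4}ds=Ct^{-1/4},\qquad\int_0^t(t-s)^{-3/4}s^{-3/4}ds=Ct^{-1/2}.
\]
The result is $[w-S(\cdot)z_0]_t\le C[w]_t^2$, and so $[w]_t\le k+C[w]_t^2$. Since $w\in X_T$, the function $[w]_t$ is continuous and tends to zero as $t\to0$. If $4Ck_0<1$, it cannot reach the value $2k$. This proves the first two bounds. The third is Duhamel's formula estimated in $V^{-1}$.
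\end{proof}

Let now $\theta\ne1$, $\sigma=\operatorname{sign}(1-\theta)$, $u_0=\sigma\delta u_h$ with $\delta,h$ from \eqref{control}, and $\|y_0\|_0\le\lambda$. Put
\[
t_*=\lambda^{-64},\qquad\text{so that}\qquad t_*^{1/4}=\delta\lambda^{-2}.
\]
We take $\lambda$ large in terms of $\theta$ and $\D$ only. In particular, $\lambda h<t_*\le t_0$. Since $\delta h^{-1/4}/\lambda\to\infty$, Theorem \ref{key} gives
\begin{equation}\label{z0}
1\le c\delta h^{-1/4}\le\|z_0\|_0\le C\delta h^{-1/4}.
\end{equation}

\begin{lemma}\label{denom}
For large $\lambda$ the solution of \eqref{E}, \eqref{init} exists on $[0,t_*]$, and
\begin{align}
&\|y(t)\|_0\le(1+\lambda^{-2})\|z_0\|_0,&&0\le t\le\lambda h,\label{d1}\\
&\|w(t)\|_0\le C\delta t^{-1/4},\qquad\rho(t)\ge\tfrac34+c\delta\ln(t/h),&&h\le t\le t_*,\label{d2}\\
&\|w(t_*)-y_0\|_{-1}\le\lambda^{-1}.\label{d3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{z0}, $(\lambda h)^{1/4}\|z_0\|_0\le C\lambda^{1/4}\delta\le\kappa\lambda^{-2}$. Lemma \ref{local} gives existence on $[0,\lambda h]$ and \eqref{d1}. By \eqref{loc} and \eqref{rho}, also $\rho\ge3/4$ on this interval.

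Let $T\in[h,t_*]$ be such that the solution exists on $[0,T]$ and $\rho\ge1/2$ there. By \eqref{k2} and \eqref{heat},
\[
[S(\cdot)u_0]_T\le C\delta,\qquad[S(\cdot)y_0]_T\le2\lambda t_*^{1/4}=2\delta/\lambda .
\]
Lemma \ref{compare} then gives
\[
[w]_T\le C\delta,\qquad[w-S(\cdot)u_0]_T\le2\delta/\lambda+C\delta^2\le C\delta/\lambda .
\]
By \eqref{tri} and \eqref{k3}, for $h\le t\le T$ and large $\lambda$,
\[
\sigma\Psi(w(t))\le\delta^3\Psi(S(t)u_h)+C\lambda^{-1}\delta^3t^{-3/2}\le-\tfrac12\beta\delta^3t^{-3/2}.
\]
In particular $w(t)\neq0$. Since $\|w(t)\|_0^2\le C\delta^2t^{-1/2}$, formula \eqref{quot} yields
\[
\rho'(t)=-|1-\theta|\,\frac{\sigma\Psi(w(t))}{\|w(t)\|_0^2}\ge\frac{c\delta}t .
\]
Thus \eqref{d2} holds on $[h,T]$, with constants independent of $T$. It follows that, up to time $t_*$, the function $\rho$ cannot fall to $1/2$ and $\|y\|_0=\|w\|_0/\rho$ stays bounded. By Lemma \ref{local} we may take $T=t_*$.

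Finally, \eqref{k1} and \eqref{control} give
\begin{equation}\label{cost}
\|u_0\|_{L_{3/2}}+\|u_0\|_{-1/2}\le C\lambda^{-14}\lambda^{12}=C\lambda^{-2}.
\end{equation}
By Lemma \ref{compare} and \eqref{heat},
\[
\|w(t_*)-y_0\|_{-1}\le C\delta^2t_*^{1/4}+\|u_0\|_{-1}+\lambda t_*^{1/2}\le C\lambda^{-2},
\]
which proves \eqref{d3}.
\end{proof}

\subsection{Proof of Theorem \ref{main}: the second step}

The bound \eqref{m1} follows from \eqref{cost}. For large $\lambda$ we have $\ln(t_*/h)\ge\lambda^{18}/2$. So \eqref{d2} gives
\[
\|w(t_*)\|_0\le C\lambda^2,\qquad\rho(t_*)\ge c\lambda^4,\qquad\|y(t_*)\|_0\le C\lambda^{-2}\le r_0 .
\]
By Lemma \ref{small} the solution is global, and
\begin{equation}\label{late}
\|y(t)\|_0\le C\lambda^{-2}\e^{-(t-t_*)}\le\lambda^{-1}\e^{-t},\qquad t\ge t_* .
\end{equation}
This proves \eqref{m3}. Since $\|z_0\|_0\ge1$, it also proves \eqref{m2} for $t\ge t_*$.

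For $\lambda h\le t\le t_*$, the bounds \eqref{d2} and \eqref{z0} give
\[
\|y(t)\|_0\le C\delta(\lambda h)^{-1/4}\le C\lambda^{-1/4}\|z_0\|_0\le\|z_0\|_0 .
\]
Together with \eqref{d1} and the inequality $(1+\lambda^{-2})\e^{t_*}\le1+\lambda^{-1}$, this proves \eqref{m2} on $[0,t_*]$. Theorem \ref{main} is proved.\qed

\subsection{Stabilization with an arbitrary rate}

We now prove Theorem \ref{rapid}. As in \cite{F6}, \cite{FSh}, we adjust finitely many Fourier modes by a control supported in $\D$. For $\theta\ne0$ the modes interact, so it is not enough to remove them at $t=0$. We select the correction by a degree argument, using the cone property from the theory of inertial manifolds \cite{MPS}.

Fix an integer $n\ge4\mu$. Let $\Pi$ be the projection onto the modes $|k|^2\le n$, and let $V_+=\Pi V^0$. If $b\in V_+$ is orthogonal to $\curl g$ for all $g\in C_0^\infty(\D)^3$, then the trigonometric polynomial $\curl b$ vanishes in $\D$, and so $b=0$. Hence $\Pi$ maps $\mathcal V(\D)$ onto $V_+$. Let $G:V_+\to\mathcal V(\D)$ be a linear right inverse of $\Pi$. For $\xi$ in the ball $\mathcal B=\{\xi\in V_+:\|\xi\|_{-1}\le1\}$ put
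\[
y_0^\xi=y_0+G(\xi-\Pi y_0).
\]
Then $\Pi y_0^\xi=\xi$, and $\|y_0^\xi\|_0\le R$ for some $R\ge1$ independent of $\xi$.

For $\lambda>\max(\lambda_0,R,2,1/r_0)$ let $y^\xi$ be the solution with initial value $y_0^\xi+\sigma u^\lambda$. It is global by Theorem \ref{main}. Take $\rho,w$ from Lemma \ref{formula}, and put
\[
v=\curl^{-1}w,\qquad p=\|\Pi v\|_0,\qquad q=\|v-\Pi v\|_0,\qquad\Gamma=p^2-\nu^2q^2,\qquad\nu=\frac1{4R}.
\]
By \eqref{w}, the field $\partial_tv-\Delta v+\theta\rho^{-1}(v,\nabla)v$ is a gradient. Testing it with $\Pi v$ and with $v-\Pi v$ gives
\[
\tfrac12(p^2)'\ge-np^2+J,\qquad\tfrac12(q^2)'\le-(n+1)q^2-J,\qquad J=\frac\theta\rho\int_{\T^3}(v,\nabla)\Pi v\cdot v\,dx .
\]
For $t\ge t_*$ we have $\|v/\rho\|_0=\|y^\xi\|_{-1}\le\lambda^{-1}$ by \eqref{late}. So $|J|\le C_n\lambda^{-1}(p^2+q^2)$, where $C_n$ depends only on $n$ and $\theta$. If $\lambda\ge4C_n/\nu^2$, then
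\[
\tfrac12\Gamma'+(n+\tfrac12)\Gamma\ge\tfrac12(p^2+\nu^2q^2)-2|J|\ge0 .
\]
Thus, if $\Gamma$ is positive at some time $t\ge t_*$, it stays positive afterwards.

Let $\xi\in\partial\mathcal B$. By \eqref{d3}, $\|\Pi w(t_*)-\xi\|_{-1}<1/2$ and $q(t_*)\le2R$. So $\Gamma(t_*)>0$, and $\Pi y^\xi(t)\ne0$ for all $t\ge t_*$. Also, $\Pi y^\xi(t_*)$ has a positive scalar product with $\xi$ in $V^{-1}$. The map $(t,\xi)\mapsto\Pi y^\xi(t)$ is continuous. Hence, for every $t\ge t_*$, the map $\xi\mapsto\Pi y^\xi(t)$ has Brouwer degree $1$ on $\mathcal B$ with respect to zero.

For each integer $j\ge1$ choose $\xi_j\in\mathcal B$ with $\Pi y^{\xi_j}(j)=0$. For this solution $\Gamma(j)\le0$, and therefore $\Gamma\le0$ on $[t_*,j]$. Let $\xi$ be a limit point of the $\xi_j$, and write $y=y^\xi$. By continuous dependence,
\[
\|\Pi y(t)\|_{-1}\le\|y(t)-\Pi y(t)\|_{-1},\qquad t\ge t_* .
\]
This gives $\|y\|_0^2\ge\frac n2\|y\|_{-1}^2$. Since $\|y\|_0^2\le\|y\|_{-1}\|y\|_1$, we get $\|y\|_1^2\ge\frac n2\|y\|_0^2$. As $\|y\|_0\le r_0$, inequality \eqref{enst} now yields
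\[
\|y(t)\|_0\le\lambda^{-1}\e^{-n(t-t_*)/4}\le\lambda^{-1}\e^{-\mu(t-t_*)},\qquad t\ge t_* .
\]
On $[0,t_*]$ we have \eqref{m2}. Since $\|y(0)\|_0\ge1$ and $\e^{\mu t_*}\to1$ as $\lambda\to\infty$, the control $u_0=G(\xi-\Pi y_0)+\sigma u^\lambda$ has the required properties for large $\lambda$.\qed

\subsection{Sharpness of the main result}

\begin{proposition}\label{sharp}
\emph{(i)} Let either $\theta\in\R$ and $s>-1/2$, or $\theta=1$ and $s=-1/2$. For each $y_0\in V^0\setminus\{0\}$ there is $\varepsilon>0$ such that, for every $u_0\in V^0$ with $\|u_0\|_s\le\varepsilon$, the solution of \eqref{E}, \eqref{init} exists on $[0,\varepsilon]$ and satisfies $\|y(t)\|_0\ge\frac14\|y_0\|_{-1}$ there.

\emph{(ii)} Let $\theta=0$ and $s>-1/2$. There are a smooth $y_0\in V^0$ and $\varepsilon>0$ such that the solution blows up for every $u_0\in V^0$ with $\|u_0\|_s\le\varepsilon$.
\end{proposition}

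\begin{proof}
We may assume $s\le0$.

(i) Put $b=(2s+1)/4$. By \eqref{heat},
\[
[S(\cdot)z_0]_t\le k(t):=2\|y_0\|_0t^{1/4}+2\varepsilon t^b,
\]
and $k(\varepsilon)\to0$ as $\varepsilon\to0$. Let $\varepsilon$ be small. As long as $t\le\varepsilon$ and $\rho\ge1/2$, Lemma \ref{compare} gives $\|y(t)\|_0\le4k(t)t^{-1/4}$. If $\theta=1$, then $\rho\equiv1$. Otherwise $b>0$, and Lemma \ref{local}, applied on $[t/2,t]$, gives $\|y(t)\|_{3/2}\le Ck(t)/t$. By \eqref{Phi} and \eqref{rho},
\[
|\ln\rho|\le C\int_0^\varepsilon k(t)\,\frac{dt}t\longrightarrow0\qquad\text{as }\varepsilon\to0 .
\]
In both cases the solution therefore exists on $[0,\varepsilon]$, with $3/4\le\rho\le2$. By Lemma \ref{compare} and \eqref{heat},
\[
\|w(t)-y_0\|_{-1}\le C\varepsilon^{1/4}+\varepsilon+\varepsilon^{1/2}\|y_0\|_0\le\tfrac12\|y_0\|_{-1}.
\]
Hence $\|y(t)\|_0\ge\|w(t)\|_{-1}/\rho(t)\ge\frac14\|y_0\|_{-1}$.

(ii) Fix $h\le t_0$. By \eqref{k3} there is $A>0$ such that $y_0=-Au_h$ satisfies $\int_0^{t_0}\Phi(S(t)y_0)\,dt=2$. For $\|u_0\|_s\le1$, the bounds \eqref{Phi} and \eqref{heat} give
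\[
|\Phi(S(t)(y_0+u_0))|\le c_1(\|y_0\|_s+1)\,t^{s/2-3/4},
\]
which is integrable on $(0,t_0)$. By dominated convergence, $\int_0^{t_0}\Phi(S(t)(y_0+u_0))\,dt>1$ when $\|u_0\|_s$ is small. If the solution existed on $[0,t_0]$, then \eqref{quot} would give $\rho(t_0)<0$, contrary to \eqref{rho}.
\end{proof}

By (i), the bounds \eqref{m1} and \eqref{m3} cannot both hold for $\theta=1$, a fixed $y_0\neq0$ and large $\lambda$, whatever the support of the control. The same is true for every $\theta$ if \eqref{m1} is required in $V^s$ with $s>-1/2$. It is also true for $L_p$ with $p>3/2$, since this space embeds in some $H^s$ with $s>-1/2$. By (ii), for the NPE, controls that are small in these stronger norms cannot in general even prevent blow-up.

\end{document}
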